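\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf E}

\title{Generalized Shortest-Path Routing on the Bridge Network:\\
A Counterexample and a Short Proof of a Corrected Stability Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized shortest-path (GSP) policy of Wu, Shu, Zhang and Jin on the five-server bridge network. Their main theorem asserts stability at every arrival rate below the min-cut capacity, provided that the two policy parameters satisfy an explicit inequality. We show that the theorem is false as stated: with unit service rates and arrival rate $1.999$, the mean backlog grows linearly for all parameters that it admits. We also give a short proof of a corrected theorem. Once two scheduling rules are added at one server, the original hypothesis implies stability for all service rates. The same proof covers the unmodified policy under a different explicit capacity condition, which holds throughout the numerical example of the original paper. The proof uses the sum of the path costs as a fluid Lyapunov function and has one case for each of the four minimal cuts.
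\end{abstract}

\section{Introduction}

A dynamic routing policy should keep the queues of a network bounded on average whenever the network has enough capacity for the demand. This property is especially useful when the policy is tuned by a learning algorithm, because the search can then be confined to parameters known to be safe. Wu, Shu, Zhang and Jin \cite{wu} follow this plan on the bridge network. Their generalized shortest-path (GSP) policy gives each path a piecewise-linear (PL) cost, routes jobs to a cheap path, and favors expensive paths at their bottlenecks. Their Theorem~1 describes a set of parameters that is claimed to be stabilizing at any demand below the min-cut capacity.

This paper arose from a search for a simpler proof of that theorem. No proof at full strength exists, because the statement is false. The middle path of the network crosses one minimal cut twice, so each job sent along it uses two units of the capacity of that cut. The GSP policy can keep using this path when the cut has no capacity to spare. We therefore prove a counterexample, together with a corrected theorem that has a simple proof.

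The closest earlier work is \cite{wu} and its predecessor by Xie and Jin \cite{xie}. From them we take the path costs, the fact that bottlenecks are nonempty, and the idea of comparing demand with a cut formed by bottlenecks. Sums of path costs also appear in the test function of \cite{xie}, which builds on Down and Meyn \cite{down}. We use the fluid-limit method of Rybko and Stolyar \cite{rybko}, Dai \cite{dai}, and Dai and Meyn \cite{daimeyn}, and we differentiate maxima of linear functions in the manner of Dai and Weiss \cite{daiweiss}. The counterexample is a throughput version of Braess's paradox. Delay versions for queuing networks were given by Cohen and Kelly \cite{cohen} and, with state-dependent routing, by Calvert, Solomon and Ziedins \cite{calvert}. We know of no earlier correction or alternative proof of the theorem in \cite{wu}.

The argument in \cite{wu} uses the sum of the \emph{squared} path costs. It has to distinguish twelve bottleneck combinations, the path chosen by an arriving job, and the ordering of the service rates. We use the plain sum. When all paths are loaded, arrivals then contribute at most a constant wherever they go, so the routing decision and the ordering of the rates drop out. It remains to find a busy cut, and there are four candidates. The price is one standard fluid-limit lemma, which we prove in full. It takes care of the boundaries between linear regimes, where the drift inequality of \cite{wu} fails.

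Our results are the following:
\begin{enumerate}
\item Stability under the original hypothesis, for all service rates, once two scheduling rules are added at server~1. Only one of them overrides a priority set in \cite{wu} (Theorem~\ref{thm:stable}).
\item By the same proof, an explicit sufficient condition for stability of the unmodified policy (also Theorem~\ref{thm:stable}).
\item An instance that satisfies the original hypothesis and is unstable under the unmodified policy (Theorem~\ref{thm:unstable}).
\end{enumerate}

Section~\ref{sec:model} sets up the model and recalls the claim of \cite{wu}. Section~\ref{sec:stable} proves the corrected guarantee, Section~\ref{sec:unstable} presents the counterexample, and Section~\ref{sec:end} concludes.

\section{Modeling and formulation}
\label{sec:model}

The network has servers $n=1,\dots,5$ with exponential service rates $\bar\mu_n>0$ and unlimited buffers. Jobs arrive in a Poisson stream of rate $\bar\lambda>0$. On arrival, each job is permanently assigned to a path, or class, in
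\[
\mathcal P=\{(1,2),\ (1,3,5),\ (4,5)\}.
\]
We abbreviate these as $12$, $135$, $45$, and call $135$ the \emph{bridge path} and the others the \emph{outer paths}. The minimal cuts are $\{1,4\}$, $\{2,5\}$, $\{2,3,4\}$ and $\{1,5\}$. Writing $\bar\mu(M)=\sum_{n\in M}\bar\mu_n$, we let $\bar\mu$ be the least value of $\bar\mu(M)$ over cuts $M$.

The state $x=(x_n^p)\in\mathbb Z_{\ge0}^7$ lists the number of class-$p$ jobs at each server $n\in p$, and $\|x\|$ is the total number of jobs. The process is driven by six independent Poisson clocks, one for arrivals and one for each server. We put $\lambda_p=\bar\lambda$ if $p$ is the path currently selected for arrivals, and $\lambda_p=0$ otherwise. Likewise $\mu_n^p=\bar\mu_n$ if server $n$ is serving a class-$p$ job, and $\mu_n^p=0$ otherwise. Service is preemptive.

Fix $\beta>1$ and $\gamma\ge1$. For $n\in p$, let $S_n^p(x)$ be the number of class-$p$ jobs at or upstream of $n$. Let $w_n^p$ be $\beta^2$, $\beta$ or $1$ according as $n$ is the first, second or third server of $p$. The path costs of \cite{wu} are
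\[
Q_p(x)=\max_{n\in p}\,w_n^pS_n^p(x).
\]
An arrival to $p$ adds one to every $S_n^p$, $n\in p$. A service of class $p$ at $n$ subtracts one from $S_n^p$ and changes none of the other sums.

\begin{definition}[Bottleneck]
Let $A_p(x)$ be the set of servers that attain the maximum in $Q_p(x)$. The \emph{bottleneck} $b_p$ of path $p$ is the most downstream member of $A_p(x)$. We write $B=(b_{12},b_{135},b_{45})$.
\end{definition}

This is equivalent to the definition by right derivatives in \cite{wu}. Note that
\begin{equation}\label{eq:nonempty}
Q_p(x)>0,\ n\in A_p(x)\quad\Longrightarrow\quad x_n^p>0.
\end{equation}
Indeed, if $x_n^p=0$, then the term of server $n$ is either zero or smaller than the preceding term.

The \emph{GSP policy} consists of three rules.
\begin{itemize}
\item[(P1)] An arriving job joins a path that minimizes $\gamma_pQ_p$. Here $\gamma_p$ is $1$, $\gamma$ or $\gamma^2$ according as $\bar\mu_{b_p}$ is the largest, second largest or third largest distinct value among the bottleneck service rates.
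\item[(P2)] Servers 2, 3 and 4 work whenever they hold a job.
\item[(P3)] If server $n\in\{1,5\}$ is the bottleneck of one or more nonempty paths, it serves the one with the largest $Q_p$ among them.
\end{itemize}
If server 1 or 5 is the bottleneck of no nonempty path, we call it \emph{free}. The rules of \cite{wu} assign no job to a free server. We allow it to idle or to serve any job that it holds. This choice and the breaking of ties may follow any non-anticipating, possibly randomized, rule.

As in \cite{wu}, the network is \emph{stabilizable} if $\bar\lambda<\bar\mu$. It is \emph{stable} if some $C<\infty$ satisfies
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\|x(s)\|\,ds<C
\]
for all initial states. Theorem~1 of \cite{wu} claims that a stabilizable network is stable under the GSP policy whenever
\begin{equation}\label{eq:original}
1<\gamma^{2+\Delta_G}<\beta^{2+\Delta_G}<m .
\end{equation}
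Here $\Delta_G\in\{0,1\}$ is determined by the service rates and vanishes when they are all equal; we need nothing else about it. The constant $m$ is the minimum of
\[
\frac{\bar\mu(M)-\bar\mu(\tilde M)}{\bar\lambda-\bar\mu(\tilde M)}
\]
over cuts $M$ and subsets $\tilde M\subsetneq M$ with $\bar\mu(\tilde M)<\bar\lambda$. Since $\bar\mu(M)>\bar\lambda$, the ratio is smallest at $\tilde M=\emptyset$. Hence $m=\bar\mu/\bar\lambda$, and \eqref{eq:original} implies $\beta^2\bar\lambda<\bar\mu$.

\section{Corrected stability guarantee for GSP policy}
\label{sec:stable}

We introduce two optional rules for server 1.
\begin{itemize}
\item[(R1)] When server 1 is free and holds a bridge job, it serves a bridge job.
\item[(R2)] When $B=(1,1,5)$ and $Q_{45}>0$, server 1 serves class $12$.
\end{itemize}
Rule (R1) only settles a choice left open by (P1)--(P3). Rule (R2) overrides (P3) in one of the twelve bottleneck combinations. Let $\delta_i=1$ if (R$i$) is adopted and $\delta_i=0$ if not. Put $c_n=\bar\mu_n\min_{p\ni n}w_n^p$, that is,
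\[
(c_1,\dots,c_5)=(\beta^2\bar\mu_1,\ \beta\bar\mu_2,\ \beta\bar\mu_3,\ \beta^2\bar\mu_4,\ \bar\mu_5),
\]
and define
\[
\kappa=\min\Big\{c_1+c_4,\ \ c_2+c_5,\ \ c_2+\delta_1c_3+c_4,\ \ c_1+c_5-(1-\delta_2)\frac{c_1c_5}{c_1+c_5}\Big\}.
\]

\begin{theorem}\label{thm:stable}
Let $\beta>1$ and $\gamma\ge1$. Under the GSP policy with neither, either or both of (R1) and (R2), the bridge network is stable if the corresponding $\kappa$ satisfies
\begin{equation}\label{eq:condition}
\beta^2\bar\lambda<\kappa .
\end{equation}
In particular, with both rules, every stabilizable network is stable under \eqref{eq:original}.
\end{theorem}

The last assertion follows from the first because $c_n\ge\bar\mu_n$, so that $\kappa\ge\bar\mu$ when $\delta_1=\delta_2=1$. With both rules, $1<\beta^2<m$ is therefore enough, and neither $\Delta_G$ nor the constraint $\gamma<\beta$ is needed.

The theorem also recovers part of the original claim for the unmodified policy. Since $u+v-uv/(u+v)$ increases in both variables, we have $\kappa\ge\bar\mu$ whenever
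\[
\bar\mu\le\bar\mu_2+\bar\mu_4
\qquad\text{and}\qquad
\bar\mu\le\bar\mu_1+\bar\mu_5-\frac{\bar\mu_1\bar\mu_5}{\bar\mu_1+\bar\mu_5}.
\]
On such networks the claim holds as stated. Condition \eqref{eq:condition} also covers the numerical example of \cite{wu}, where $(\bar\mu_n)=(0.15,0.1,0.25,0.15,0.2)$, $\bar\lambda=0.2$ and $m=1.5$. There, with $\delta_1=\delta_2=0$, the quantity $\kappa/\beta^2$ is nonincreasing in $\beta$ and exceeds $0.21$ at $\beta^2=1.5$. So all parameters satisfying \eqref{eq:original} are stabilizing in that example.

We prove Theorem~\ref{thm:stable} by showing that
\[
V=Q_{12}+Q_{135}+Q_{45}
\]
decreases along fluid trajectories, which we now define. Call a triple $\sigma=(B,\lambda,\mu)$ a \emph{mode}; there are finitely many. All our rules make sense on $\mathbb R_{\ge0}^7$ and are invariant under scaling of the state. A mode is \emph{available at $y$} if the rules permit it at points arbitrarily close to $y$. A \emph{fluid trajectory} is a Lipschitz function $y:[0,T]\to\mathbb R_{\ge0}^7$ with the following property. For almost every $t$, there is a probability distribution on the modes available at $y(t)$ such that
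\begin{equation}\label{eq:fluid}
\frac{d}{dt}S_n^p(y(t))=a_p-\bar\mu_n\tau_n^p\qquad(n\in p\in\mathcal P).
\end{equation}
Here $a_p$ is the mean of $\lambda_p$, and $\tau_n^p$ is the probability that server $n$ serves class $p$. Thus $\sum_pa_p=\bar\lambda$.

The next lemma adapts the criterion of \cite{dai,daimeyn} to this setting.

\begin{lemma}\label{lem:fluid}
If there is $T>0$ such that every fluid trajectory on $[0,T]$ with $\|y(0)\|\le1$ has $y(T)=0$, then the network is stable.
\end{lemma}

\noindent\emph{Proof.}
We can write
\begin{equation}\label{eq:mart}
S_n^p(x(t))=S_n^p(x(0))+\int_0^t(\lambda_p-\mu_n^p)\,ds+Z_n^p(t),
\end{equation}
where $Z_n^p$ is a martingale with $\E Z_n^p(t)^2\le(\bar\lambda+\bar\mu_n)t$. Call a sample path \emph{$r$-regular} if $\|x(0)\|\le r$ and all $|Z_n^p|\le r^{3/4}$ on $[0,rT]$.

We claim that for large $r$, every $r$-regular path has $\|x(rT)\|\le r/2$. If not, take violating paths with $r\to\infty$. The functions $t\mapsto r^{-1}\int_0^{rt}\mathbb I\{\sigma(s)=\sigma\}\,ds$ are 1-Lipschitz. Along a subsequence they converge uniformly to limits $\Theta_\sigma$, and $x(0)/r$ converges too. The sums $S_n^p$ determine $x$ linearly, so by \eqref{eq:mart}, $x(rt)/r$ converges uniformly to a Lipschitz function $y$. This function satisfies \eqref{eq:fluid} with the distribution $(\dot\Theta_\sigma(t))_\sigma$. If $\sigma$ is not available at $y(t)$, then it is forbidden in a neighborhood of $y(t)$, so $\Theta_\sigma$ is constant near $t$. Hence $y$ is a fluid trajectory with $\|y(0)\|\le1$ and $\|y(T)\|\ge1/2$, a contradiction.

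Now let $\|x(0)\|\le r$. By Doob's inequality, the path fails to be $r$-regular with probability $O(r^{-1/2})$. On $[0,rT]$, the backlog is at most $r$ plus a Poisson variable of mean $\bar\lambda rT$, so $\E\|x(rT)\|^4=O(r^4)$. The Cauchy--Schwarz inequality gives
\[
\E\|x(rT)\|^2\le r^2/4+O(r^{7/4})\le r^2/2\qquad(r\ge r_0),
\]
where $r_0\ge1$ depends neither on the initial state nor on the choices left open by the rules.

Apply this bound from the stopping times $t_0=0$, $t_{k+1}=t_k+r_k'T$, where $r_k'=\max\{r_0,\|x(t_k)\|\}$. We obtain $\E (r_{k+1}')^2\le r_0^2+\frac12\E (r_k')^2$, and hence $\limsup_k\E (r_k')^2\le2r_0^2$. Moreover,
\[
t_k\ge kr_0T,\qquad \E\int_{t_k}^{t_{k+1}}\|x(s)\|\,ds\le T(1+\bar\lambda T)\,\E (r_k')^2 .
\]
Summing over $k$ bounds the upper limit of the time average of $\E\|x\|$ by $2r_0(1+\bar\lambda T)$.
\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:stable}.}
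It suffices to find $\epsilon>0$ such that every fluid trajectory has $\dot V\le-\epsilon$ at almost every $t$ with $y(t)\ne0$. Since $\|y\|\le V(y)\le\beta^2\|y\|$, Lemma~\ref{lem:fluid} then applies with $T=\beta^2/\epsilon$.

Fix an interior time at which $y\neq0$, \eqref{eq:fluid} holds, and each $Q_p(y(\cdot))$ is differentiable. Write $A_p=A_p(y)$. By continuity, $b_p\in A_p$ in every available mode. For $n\in A_p$, the nonnegative function $Q_p-w_n^pS_n^p$ vanishes at this time, so its derivative is zero:
\begin{equation}\label{eq:tie}
\dot Q_p=w_n^p(a_p-\bar\mu_n\tau_n^p)\qquad\text{for \emph{every} }n\in A_p .
\end{equation}
Choosing the best $n$ gives
\begin{equation}\label{eq:path}
\dot Q_p\le\beta^2a_p-f_p,\qquad f_p:=\max_{n\in A_p}c_n\tau_n^p .
\end{equation}

Suppose first that some path is empty, and let $\mathcal P_+=\{p:Q_p(y)>0\}$. By (P1), $a_p=0$ for $p\in\mathcal P_+$. An empty path has $\dot Q_p=0$, since its cost is at its minimum. Let $\rho$ be the probability of the modes in which no path of $\mathcal P_+$ is served at its bottleneck. As $|A_p|\le3$,
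\[
\dot V\le-\sum_{p\in\mathcal P_+}f_p\le-\tfrac13(1-\rho)\min_nc_n .
\]
At states near $y$, some path of largest cost is served at its bottleneck unless (R2) applies, and every such path lies in $\mathcal P_+$. When (R2) applies, both outer paths are served at their bottlenecks, namely servers 1 and 5. So if $\rho>0$, both outer paths are empty at $y$, and \eqref{eq:tie} gives
\[
\rho(\bar\mu_1+\bar\mu_5)\le\bar\mu_1\tau_1^{12}+\bar\mu_5\tau_5^{45}=a_{12}+a_{45}\le\bar\lambda .
\]
Thus $\rho\le\bar\lambda/(\bar\mu_1+\bar\mu_5)$. This constant is less than 1 by \eqref{eq:condition}, so $\dot V$ is bounded above by a negative constant.

Suppose now that all paths are nonempty. By \eqref{eq:path},
\[
\dot V\le\beta^2\bar\lambda-F,\qquad F:=f_{12}+f_{135}+f_{45},
\]
and it remains to show that $F\ge\kappa$. Call server $n$ \emph{saturated} if in every available mode it serves some class $p$ with $n\in A_p$. For such a server,
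\begin{equation}\label{eq:sat}
\sum_{p\ni n}f_p\ge c_n .
\end{equation}
By \eqref{eq:nonempty} and (P2), a server $n\in\{2,3,4\}$ is saturated if it belongs to some $A_p$. A server $n\in\{1,5\}$ is saturated if some $A_p$ equals $\{n\}$. Indeed, it is then never free near $y$, and both (P3) and (R2) select a class whose bottleneck is $n$. The sets $A_{12}$ and $A_{45}$ leave four possibilities.

\smallskip
\noindent\underline{Case 1:} $A_{12}=\{1\}$ and $4\in A_{45}$.

Servers 1 and 4 are saturated and share no path, so $F\ge c_1+c_4$.

\smallskip
\noindent\underline{Case 2:} $2\in A_{12}$ and $A_{45}=\{5\}$.

Servers 2 and 5 are saturated and share no path, so $F\ge c_2+c_5$.

\smallskip
\noindent\underline{Case 3:} $2\in A_{12}$ and $4\in A_{45}$.

Servers 2 and 4 are saturated, so $F\ge c_2+c_4$, which suffices if $\delta_1=0$. Assume (R1). If $3\in A_{135}$, then $F\ge c_2+c_3+c_4$. If $1\in A_{135}$, then server 1 holds bridge jobs near $y$ and serves them whenever it is free; it is therefore saturated, and $F\ge c_1+c_4$. Otherwise $A_{135}=\{5\}$, and $F\ge c_2+c_5$.

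\smallskip
\noindent\underline{Case 4:} $A_{12}=\{1\}$ and $A_{45}=\{5\}$.

Servers 1 and 5 are saturated, but they share the bridge path. Under (R2), server 1 serves class $12$ in every available mode, so $f_{12}=c_1$ and $F\ge c_1+c_5$. Without (R2), let $\theta$ be the probability that $b_{135}=1$. Server 5 serves class $45$ in those modes, and server 1 serves class $12$ in all the others. Thus $f_{45}\ge\theta c_5$ and $f_{12}\ge(1-\theta)c_1$, and \eqref{eq:sat} yields
\[
F\ge\max\{c_1+\theta c_5,\ (1-\theta)c_1+c_5\}
=c_1+c_5-\min\{(1-\theta)c_5,\ \theta c_1\}
\ge c_1+c_5-\frac{c_1c_5}{c_1+c_5}.
\]

In all four cases $\dot V\le\beta^2\bar\lambda-\kappa<0$, as required.
\hfill$\square$

\section{Instability of unmodified GSP policy}
\label{sec:unstable}

This section shows that some loss of capacity in Case 4 is real.

\begin{theorem}\label{thm:unstable}
Let $\bar\mu_n=1$ for all $n$, $1.999\le\bar\lambda<2$, $1<\beta\le\sqrt{1.1}$ and $\gamma\ge1$. Under (P1)--(P3), with any tie-breaking and any behavior of free servers, the network started empty satisfies
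\[
\E\|x(t)\|\ge\frac{t}{5000}-1\qquad\text{for all }t\ge0 .
\]
\end{theorem}

These networks are stabilizable, with $\bar\mu=2$, $\Delta_G=0$ and $1<m=2/\bar\lambda<1.1$. So parameters satisfying \eqref{eq:original} exist, and all of them give an unstable network. One instance is $\bar\lambda=1.999$, $\beta=1.0002$, $\gamma=1.0001$. This refutes Theorem~1 of \cite{wu}.

The idea is that routing often brings the two outer costs close together, and the bridge path is then either being served or about to receive a job. The only scheduling property used is that the bridge path is served at its bottleneck when its cost is strictly the largest. The proof therefore also applies if the scheduling formula of \cite{wu} is read as comparing all paths through a bottleneck server.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:unstable}.}
All weights $\gamma_p$ equal 1. An arrival to $p$ raises $Q_p$ by an amount in $[1,\beta^2]$. A service lowers $Q_p$ by at most $\beta^2$, and only a service at $b_p$ can lower it. Let $N(t)=\E\|x(t)\|$, and let $J(t)$ be the expected number of jobs sent to the bridge path by time $t$. Let $U(t)$ be the expected time spent during $[0,t]$ in
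\[
\mathcal D=\{x:|Q_{12}(x)-Q_{45}(x)|<\beta^2\}.
\]

\noindent\underline{Step 1:} The cut $\{1,5\}$ leaves room for few bridge jobs.

An outer job needs one service from servers 1 and 5, and a bridge job needs two. These servers complete at most $2t$ services in expectation by time $t$, and each job still present needs at most two more. Hence $\bar\lambda t+J(t)\le2t+2N(t)$, so
\begin{equation}\label{eq:s1}
J(t)\le0.001\,t+2N(t).
\end{equation}

\noindent\underline{Step 2:} Unless the backlog grows, the state is often in $\mathcal D$.

Let $Y=\min\{Q_{12},Q_{45}\}$. Outside $\mathcal D$, every arrival that avoids the bridge path joins the cheaper outer path and raises $Y$ by at least 1. Only the bottleneck of that path can lower $Y$. So the drift of $Y$ is at least $\bar\lambda-\lambda_{135}-\beta^2$ outside $\mathcal D$. In $\mathcal D$ it is at least $-2\beta^2$. In both cases it is at least $0.89-\lambda_{135}-3.1\,\mathbb I\{x\in\mathcal D\}$. Integrating and using $Y\le1.1\|x\|$, we get
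\begin{equation}\label{eq:s2}
0.89\,t\le1.1\,N(t)+J(t)+3.1\,U(t).
\end{equation}

\noindent\underline{Step 3:} Time in $\mathcal D$ forces bridge traffic.

When $Q_{135}>\max\{Q_{12},Q_{45}\}$, a bridge job is in service. Each bridge job needs three services of rate 1, so the expected time spent in such states during $[0,t]$ is at most $3J(t)$.

Let $\mathcal D'$ be the set of the remaining states of $\mathcal D$. In $\mathcal D'$, one outer cost is at least $Q_{135}$ and the other exceeds $Q_{135}-2$. An outer path receives a job only while its cost is at most $Q_{135}$. So, in the absence of services and bridge arrivals, the first path can receive at most one job and the second at most two. Therefore, if $x(s)\in\mathcal D'$ and the next four clock rings are all arrivals, one of these jobs joins the bridge path. Independently of the past, the next four rings are arrivals and occur by time $s+1$ with probability
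\[
\Big(\frac{\bar\lambda}{\bar\lambda+5}\Big)^4\Pr\{\mathrm{Poisson}(\bar\lambda+5)\ge4\}>0.28^4\times0.9>\frac1{200}.
\]
Thus $\Pr\{x(s)\in\mathcal D'\}\le200\,(J(s+1)-J(s))$. The integral of the right side over $[0,t]$ is at most $200J(t+1)\le200J(t)+400$. Altogether,
\begin{equation}\label{eq:s3}
U(t)\le203\,J(t)+400 .
\end{equation}

Substituting \eqref{eq:s3} and then \eqref{eq:s1} into \eqref{eq:s2} gives
\[
0.89\,t\le1.1\,N(t)+631\,J(t)+1240\le0.631\,t+1264\,N(t)+1240,
\]
and the stated bound follows.
\hfill$\square$

\medskip
The gap in the argument of \cite{wu} lies on the boundaries between linear regimes. That argument asserts that the drift of $\sum_pQ_p^2$ is at most $-\epsilon\|x\|+C$, counting each bottleneck service as a full decrease of the path cost. Take $\beta$ rational, an integer $k$ with $(\beta-1)k$ integral, and the state
\[
x_1^{12}=x_1^{135}=x_4^{45}=k,\qquad x_2^{12}=x_3^{135}=x_5^{45}=(\beta-1)k,\qquad x_5^{135}=0 .
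\]
Every cost equals $\beta^2k$ and is attained at two servers, so no single service changes any cost. An arrival raises one cost by $\beta^2$. The drift of $\sum_pQ_p^2$ is therefore $\bar\lambda\beta^4(2k+1)$, which is positive and unbounded for all service rates.

\section{Concluding remarks}
\label{sec:end}

The parameter condition of \cite{wu} does not make the GSP policy stabilizing up to the min-cut capacity, because the bridge path uses the cut $\{1,5\}$ twice. With rules (R1) and (R2) it does, and the proof reduces to checking the four minimal cuts. Without these rules, the same check gives the sufficient condition \eqref{eq:condition}, which we do not claim to be necessary. Two questions remain open here: (i) the exact stability region of the unmodified policy, and (ii) the right analogue of (R2) in general acyclic networks, where a path may cross a minimal cut many times.

\end{document}
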